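# Single-Agent Poisoning Steers Multi-Agent Learning at Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an adversary who corrupts the utility observations of one agent in a strongly monotone game with bandit feedback. Yao, Cheng, Wei and Xu (2025) showed that if the learning dynamics converges at rate $t^{-\alpha}$ in $L^p$, then an adversary who knows the victim's utility can shift the equilibrium with budget $O(T^{1-p\alpha/(p+1)})$. We give an attack that drives the victim to any prescribed action with budget $O(T^{1-\alpha\min\{p,1\}})$, without their second-order smoothness assumption. The exponent is optimal for all $p>0$ and $\alpha\le 1/4$. For interior targets, $p>1$ and $\alpha<1/4$, the leading constant is optimal too. This settles their three open problems on the efficiency-robustness trade-off. We also show that the adversary need not know any utility function. Under Gaussian observation noise, seeing the actions and the victim's noise-free payoffs suffices to steer the victim, almost surely and in time average, arbitrarily close to a target at the same cost up to logarithms.

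## 1 Introduction

Firms in a market and bidders for a shared resource often learn how to act from nothing but their own payoffs. Since each agent reacts to the others, false feedback given to one of them spreads through the whole multi-agent learning (MAL) system. This leads to three questions about an adversary with access to one agent. Where can it move the system, what must it pay, and what must it know?

Yao et al. (2025) studied this problem in strongly monotone games. Their Single-agent Utility Shifting Attack (SUSA) translates the victim's utility function. Their main theorem shows that it moves the limit of any dynamics with $L^p$ rate $t^{-\alpha}$, using an expected budget $O(T^{1-p\alpha/(p+1)})$.

That theorem leaves part of each question open. The admissible shift is limited by a second-order smoothness constant, and the guaranteed deviation in an $n$-person Tullock contest is of order $n^{-5/2}$. For $p=2$, the critical budget exponent is only located between $1-\alpha$ and $1-2\alpha/3$. Finally, SUSA requires the victim's entire utility function, and the authors ask whether this can be avoided.

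We make three contributions. (1) We give an attack that enforces any action of the victim with budget $O(T^{1-\alpha\min\{p,1\}})$ (Theorem 1). For $(\alpha,p)=(1/4,2)$, this lowers $T^{5/6}$ to $T^{3/4}$. (2) We give attacks with the same exponent that do not know the utility function (Proposition 1 and Theorem 2). (3) We prove that the set of targets, the exponent and the leading constant in Theorem 1 are best possible (Theorems 3 and 4).

**Related Work.** The closest work is Yao et al. (2025), whose model we adopt, and we know of no later improvement of their main theorem. The lower bound $1-\alpha$ on the exponent for $p=2$ is theirs. Simulating a fixed environment that agrees with the true one at the target is a standard idea in finite-action problems (Jun et al., 2018; Liu & Shroff, 2019; Ma et al., 2021; Ma & Zhou, 2023). In a finite bandit, an uninformed attacker can leave the target arm alone and penalize the others. With continuous actions, this creates a discontinuity and voids the learner's guarantee. Han & Scarlett (2022) give uninformed attacks on specific Gaussian process bandit algorithms.

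Affine incentives that vanish at a target are classical (Ho et al., 1982). Adaptive incentive design learns incentives for agents with a specified response model (Ratliff & Fiez, 2021; Vasileiou et al., 2026), whereas we assume only a convergence rate. Tang et al. (2026) shift equilibria by coupling exploration, without altering payoffs. On the defense side, we use the algorithm of Bravo et al. (2018). Its optimal uncorrupted rate is due to Drusvyatskiy et al. (2022), and Tang et al. (2026) obtain that rate under first-order smoothness. Cheng et al. (2024) and Yao et al. (2025) also treat corruption as gradient bias.

## 2 Preliminaries

Each agent $i\in[n]$ has a compact convex action set $\mathcal X_i\subset\mathbb R^{d_i}$ with nonempty interior, and a continuous utility $u_i$ on $\mathcal X=\prod_i\mathcal X_i$. Norms are Euclidean, $D$ is the diameter of $\mathcal X$, and $\mathbb B(x,r)$ is a closed ball. We write $\|Z\|_{L^q}=(\mathbb E\|Z\|^q)^{1/q}$.

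In round $t$, the agents play $x^t\in\mathcal X$ and agent $i$ observes only
$$\hat u_i^t=u_i(x^t)+c_{t,i}+\xi_{t,i}.$$
The noises $\xi_{t,i}$ are independent of each other, of the past and of $x^t$. Each agent's noise has a fixed law with mean zero and finite moments of all orders. Zero noise is allowed. The adversary chooses the corruptions $c_{t,i}$ and spends the budget $B_T=\sum_{t\le T}\sum_i|c_{t,i}|$.

Our attacks corrupt a single victim $k$. Our lower bounds allow the adversary to corrupt everyone and to know everything except future randomness.

### 2.1 Monotone Games

Let $v_i=\nabla_{x_i}u_i$ and $v=(v_1,\dots,v_n)$.

**Definition 1 (Smooth strongly monotone games).** *For $\beta>0$, the class $\Gamma_\beta$ consists of the games on $\mathcal X$ for which $v$ is $\ell$-Lipschitz for some $\ell<\infty$ and*
$$\langle v(x')-v(x),x'-x\rangle\le-\beta\|x'-x\|^2\qquad\text{for all }x,x'\in\mathcal X .$$

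In such a game each $u_i$ is concave in $x_i$, and there is a unique Nash equilibrium (NE) $x^*$ (Rosen, 1965). It is characterized by
$$\langle v(x^*),x-x^*\rangle\le0\qquad\text{for all }x\in\mathcal X.\tag{1}$$

Fixing the victim's action at a *target* $y\in\mathcal X_k$ leaves a strongly monotone game among the other agents. Let $z(y)\in\mathcal X$ consist of $y$ and the NE of that game, and put
$$\kappa(y)=\|v_k(z(y))\|.$$
Clearly $\|z(y)-x^*\|\ge\|y-x_k^*\|$. If $y\ne x_k^*$, then $\kappa(y)>0$, since otherwise $z(y)$ would satisfy (1).

### 2.2 Learning Dynamics with a Polynomial Rate

Fix $\mu>0$, $\alpha\in(0,1)$ and $p>0$, and write
$$\bar\alpha=\alpha\min\{p,1\}.$$

**Definition 2 ($(\alpha,p)$-MAL dynamics, after Yao et al., 2025).** *A profile $\mathcal A$ of possibly randomized learning algorithms is an $(\alpha,p)$-MAL dynamics if, for every game in $\Gamma_\mu$, there are $C,T_0$ such that uncorrupted play satisfies*
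$$\mathbb E\|x^t-x^*\|^p\le C^pt^{-p\alpha}\qquad\text{for all }t>T_0.\tag{2}$$

The game under attack lies in $\Gamma_\beta$ with $\beta>\mu$. The margin $\beta-\mu$ may be arbitrarily small. Like the analysis of SUSA, ours applies (2) only to the corrupted game, which may be less monotone and have a wider payoff range than the original.

## 3 Steering MAL by Poisoning One Agent

We first give an attack for an adversary who knows the victim's utility, and then remove that knowledge. The proofs are in Appendix A.

### 3.1 Every Action of the Victim Can Be Enforced

**Definition 3 (Anchoring Attack).** *The Anchoring Attack with target $y\in\mathcal X_k$ and stiffness $M$ sets $c_{t,k}=c(x^t)$, where*
$$c(x)=-\langle v_k(y,x_{-k}),\,x_k-y\rangle-\frac M2\|x_k-y\|^2.\tag{3}$$

The first term makes $y$ a dominant action for the victim. The second term repairs the damage that the first does to monotonicity. Choosing $M$ requires bounds on $\ell$ and $\beta-\mu$, but nothing else about the other agents' utilities, the dynamics or the horizon.

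**Lemma 1.** *Let $\mathcal G\in\Gamma_\beta$ with $\beta>\mu$, and let $M\ge\ell^2/(4(\beta-\mu))$. Replacing $u_k$ by $u_k+c$ gives a game in $\Gamma_\mu$ whose NE is $z(y)$.*

The lemma puts no restriction on the distance from $y$ to $x_k^*$. It leads to our main theorem.

**Theorem 1.** *Under the assumptions of Lemma 1, let $\mathcal A$ be any $(\alpha,p)$-MAL dynamics and $y\in\mathcal X_k$ any target. Let $C,T_0$ be the constants in (2) for the corrupted game. The Anchoring Attack has the following guarantees.*

1. ***[Attack Success]*** *For all $t>T_0$, we have $\mathbb E\|x^t-z(y)\|^p\le C^pt^{-p\alpha}$.*

2. ***[Attack Cost]*** *We have $\mathbb E B_T=O(T^{1-\bar\alpha})$. If $p>1$, then*
$$\mathbb E B_T\le\Big(\frac{C\,\kappa(y)}{1-\alpha}+o(1)\Big)T^{1-\alpha}.\tag{4}$$

Since $\min\{p,1\}>p/(p+1)$, the exponent improves on that of Yao et al. (2025, Theorem 1) for every $p$. One of the two ends of a diameter of $\mathcal X_k$ gives a deviation of at least $\operatorname{diam}(\mathcal X_k)/2$, whatever the number of agents.

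**Remark 1.** The better exponent, taken alone, comes from using Jensen's inequality in place of a tail bound, and it holds for SUSA as well. In the notation of Yao et al., SUSA's limit satisfies $\tilde x_k=BR_k(\tilde x_{-k})-\delta$. Its corruption is therefore at most
$$2L_1\|x_k+\delta-BR_k(x_{-k})\|\le2L_1(1+L_2)\|x-\tilde x\|,$$
and the proof of Lemma 2 below applies. The new attack is what gives arbitrary targets and the constant in (4), with no second-order smoothness.

### 3.2 The Adversary Need Not Know the Utility

Suppose first that $\mathcal X_k$ is a polytope and $y$ is a vertex. Scaling a linear functional that exposes $y$ gives a vector $h$ with $\langle h,x_k-y\rangle\ge\|x_k-y\|$ at all vertices, and hence on all of $\mathcal X_k$. The exact-penalty principle (cf. Burke & Ferris, 1993) then gives an attack that observes only the victim's action.

**Proposition 1.** *Let $\mathcal G\in\Gamma_\mu$, let $y,h$ be as above, and let $L\ge\kappa(y)$. The corruption $c(x)=-L\langle h,x_k-y\rangle$ makes every $(\alpha,p)$-MAL dynamics converge to $z(y)$ as in (2), with $\mathbb EB_T=O(T^{1-\bar\alpha})$.*

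Interior targets are harder. If (3) is run with a slightly wrong gradient, the limit moves slightly away from $y$. The corruption is in general nonzero there, so the budget becomes linear in $T$.

Our remedy is to build the corruption from the observed payoff. For one agent in one dimension, consider reporting $a-(u(x)-a)^2$ in place of $u(x)$. This function is maximized where $u(x)=a$, and at such a point the report is truthful. The corruption thus vanishes at the optimum, although the adversary does not know where the optimum is. The next definition adapts this idea so that the whole game remains strongly monotone.

Fix a smooth function $\chi$ with values in $[0,1]$ that equals $1$ on $\mathbb B(0,1)$ and $0$ outside $\mathbb B(0,2)$.

**Definition 4 (Level-Set Attack).** *A guess is a tuple $\theta=(\hat z,a,h,\delta,M)$, where $\hat z\in\mathcal X$ has $\hat z_k=y$, $a\in\mathbb R$, $h=(h_k,h_{-k})$ has $h_k\neq0$, and $\delta,M>0$. Put*
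$$A(x)=a+\langle h,x-\hat z\rangle,\qquad w=\frac{h_k}{\|h_k\|^2},\qquad \psi(x)=\chi\Big(\frac{x-\hat z}{\delta}\Big)\big(u_k(x)-A(x)\big).$$
*The Level-Set Attack sets $c_{t,k}=c^\theta(x^t)$, where $c^\theta=\tilde u_k-u_k$ and*
$$\tilde u_k(x)=A(y,x_{-k})-\frac M2\big\|x_k-y+\psi(x)w\big\|^2.\tag{5}$$
*The guess is accurate if $\|\hat z-z(y)\|\le\delta/2$, $|a-u_k(\hat z)|\le\delta^2$ and $\|h-\nabla u_k(\hat z)\|\le\delta$.*

Computing $c^\theta(x^t)$ requires only $\theta$, the actions $x^t$ and the number $u_k(x^t)$.

**Theorem 2.** *Let $\mathcal G\in\Gamma_\beta$ with $\beta>\mu$, and suppose that the full gradient $\nabla u_k$ is Lipschitz. Let $y\ne x_k^*$ be interior to $\mathcal X_k$, and let $\mathcal A$ be any $(\alpha,p)$-MAL dynamics.*

1. ***[Coarse Knowledge]*** *For each $M\ge\beta+\ell^2/(2(\beta-\mu))$ there are $\delta_0,K>0$, independent of $\mathcal A$ and $T$, with the following property. Every accurate guess with this $M$ and with $\delta\le\delta_0$ makes $\mathcal A$ converge as in (2) to a point $\tilde x$ with $\|\tilde x-z(y)\|\le K\delta^2$. The cost bounds of Theorem 1 hold with $\kappa(y)+K\delta$ in place of $\kappa(y)$.*

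2. ***[No Knowledge]*** *Suppose that the victim's noise is Gaussian with positive variance, and let $\eta>0$. There is an adversary that depends only on $(\mathcal X,k,y,\eta,\alpha,p)$, observes only $x^t$ and $u_k(x^t)$, and achieves the following. Almost surely, there is a point $\bar x$ with $\|\bar x_k-y\|\le\eta$ and*
$$B_T+\sum_{t\le T}\|x^t-\bar x\|=O(T^{1-\bar\alpha}\log^2T).\tag{6}$$
*If $p\alpha>1$, then also $x^t\to\bar x$ almost surely. The point $\bar x$ and the constant in (6) are random.*

The precision needed in Part 1 does not grow with the horizon. Hence, even without noise, one random guess from a distribution charging every rational tuple succeeds with a positive probability that is independent of $\mathcal A$ and $T$.

For Part 2, the adversary tries guesses in turn and discards those that perform badly, as in switching control (Fu & Barmish, 1986). An arbitrary learner may remember the failed trials. Under Gaussian noise, however, it cannot rule out that they were bad luck, and (2) forces it to recover.

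## 4 The Exact Trade-Off Between Efficiency and Robustness

We now show that Theorem 1 cannot be improved. We work in the range $\alpha\le1/4$ considered by Yao et al. (2025). Algorithm 1, described in Appendix B.2, is one-point gradient play with step size of order $1/t$ and exploration radius of order $t^{-\alpha}$.

**Theorem 3.** *Let $0<\alpha\le1/4$, and let the agents run Algorithm 1 in a game from $\Gamma_\mu$.*

1. ***[Robustness]*** *For each $q\ge1$ there is a constant $K$ such that, for every adversary and every $t$,*
$$\|x^t-x^*\|_{L^q}\le K\Big(t^{-\alpha}+\frac{\|B_t\|_{L^q}}{t^{1-\alpha}}\Big).\tag{7}$$
*In particular, Algorithm 1 is an $(\alpha,p)$-MAL dynamics for every $p>0$.*

2. ***[Reachable Profiles]*** *Suppose that only agent $k$ is corrupted, with any budget, and that $x^t$ converges in probability to a fixed point $\bar x$. Then $\bar x=z(\bar x_k)$.*

By Part 2, Theorem 1 reaches every profile that a single-agent attack can enforce against all MAL dynamics.

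Part 1 also sharpens the known defense. If $B_t=O(t^\rho)$ with $\rho\in[1/2,1)$, the choice $\alpha=(1-\rho)/2$ gives mean squared error $O(T^{\rho-1})$. The corresponding bound in Yao et al. (2025, Theorem 2) is $O(T^{2(\rho-1)/3})$.

The next theorem covers $p<1$ and identifies the leading constant. Its dynamics runs a statistical test for corruption, an idea used for finite bandits by Wang et al. (2024).

**Theorem 4.** *Let $0<\alpha\le1/4$, $p>0$ and $\mathcal G\in\Gamma_\mu$, and let $y\ne x_k^*$ be interior to $\mathcal X_k$.*

1. ***[Optimal Exponent]*** *There is an $(\alpha,p)$-MAL dynamics against which every adversary that makes $x^t\to z(y)$ in probability has $\mathbb EB_T=\Omega(T^{1-\bar\alpha})$.*

2. ***[Optimal Constant]*** *Let $p\ge1$, $\alpha<1/4$, $C>0$ and $\varepsilon>0$. The dynamics can be chosen to satisfy (2) with this $C$ in every game of $\Gamma_\mu$, and so that every such adversary has*
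$$\liminf_{T\to\infty}\frac{\mathbb EB_T}{T^{1-\alpha}}\ge(1-\varepsilon)\frac{C\,\kappa(y)}{1-\alpha}.$$

To relate these results to the open problems of Yao et al., fix $\mathcal G\in\Gamma_\beta$ with $\beta>\mu$. Let $\rho(\mathcal C,\mathcal A)$ be the infimum of those $\rho\in[0,1]$ for which the adversary $\mathcal C$ makes $\mathcal A$ converge in probability to a point other than $x^*$ with $\mathbb EB_T=O(T^\rho)$. Set it to $1$ if there is no such $\rho$. With $\mathcal A$ ranging over $(\alpha,2)$-MAL dynamics, define
$$\rho_-(\alpha)=\inf_{\mathcal C}\sup_{\mathcal A}\rho(\mathcal C,\mathcal A),\qquad\rho_+(\alpha)=\sup_{\mathcal A}\inf_{\mathcal C}\rho(\mathcal C,\mathcal A).$$

**Corollary 1.** *For $0<\alpha\le1/4$, we have $\rho_-(\alpha)=\rho_+(\alpha)=1-\alpha$.*

*Proof.* Theorem 1 with any $y\neq x_k^*$ gives $\rho_-\le1-\alpha$. Inequality (7) with $q=1$ gives $\rho_+\ge1-\alpha$. The max-min inequality gives $\rho_+\le\rho_-$. ∎

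This answers their problems OP1–OP3. The Anchoring Attack has the best exponent among adversaries, knowing the dynamics gives the adversary no advantage, and Algorithm 1 has the best exponent among defenses. For interior targets, $p>1$ and $\alpha<1/4$, inequality (4) and Theorem 4 show that the minimax equality holds for the leading constant as well.

## 5 Examples

**Cournot competition.** The experiments of Yao et al. use $u_i(x)=x_i(9-0.05\sum_jx_j)$ on $[0,50]^n$. For $n\ge4$, the first-order conditions give
$$x_i^*=\frac{180}{n+1},\qquad z_i(y)=\frac{180-y}{n}\quad(i\ne k),\qquad\kappa(y)=0.05\Big(1+\frac1n\Big)|y-x_k^*|.$$
For a given rate constant $C$, the leading cost in (4) is thus proportional to the victim's displacement and bounded in $n$. The bound stated for SUSA carries a factor $\sqrt n$.

**Tullock contest.** Let $u_i(x)=x_i/(a+\sum_jx_j)-f_i(x_i)$ on $[0,1]^n$, with $a>0$ and smooth strongly convex costs $f_i$. Then $\kappa(y)\le1/a+\max|f_k'|$. One of the targets $0$ and $1$ gives a deviation of at least $1/2$, compared with the order $n^{-5/2}$ guaranteed for SUSA. Both targets are vertices, so Proposition 1 reaches them knowing only this bound on $\kappa$.

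## 6 Discussion

Our lower bounds are restricted to $\alpha\le1/4$, and we identify the leading constant only for interior targets and $p>1$. Part 2 of Theorem 2 is asymptotic. Its random constant can be very large, and we do not bound the expected cost. It also assumes that the adversary knows the convergence rate and reads the payoff before noise is added. Two cases remain open for an uninformed adversary with an interior target: success with probability one in the noiseless model, and success from noisy payoffs alone.

## A Proofs for Section 3

### A.1 Proofs of Lemma 1, Theorem 1 and Proposition 1

All our cost bounds come from the following lemma.

**Lemma 2.** *Suppose that replacing $u_k$ by $u_k+c$ gives a game in $\Gamma_\mu$ with NE $\tilde x$, and that*
$$|c(x)|\le\kappa\|x-\tilde x\|+\kappa'\|x-\tilde x\|^2\qquad\text{on }\mathcal X.$$
*Under $c_{t,k}=c(x^t)$, every $(\alpha,p)$-MAL dynamics converges to $\tilde x$ as in (2), and both $\mathbb E\|x^t-\tilde x\|$ and $\mathbb E|c(x^t)|$ are $O(t^{-\bar\alpha})$. Consequently $\mathbb EB_T=O(T^{1-\bar\alpha})$. If $p>1$, then (4) holds with $\kappa$ in place of $\kappa(y)$.*

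*Proof.* The agents receive exactly the feedback of the modified game, so (2) applies to $r_t=\|x^t-\tilde x\|$. Let $t>T_0$. If $p\ge1$, Jensen's inequality gives $\mathbb Er_t\le Ct^{-\alpha}$. If $p<1$, then $\mathbb Er_t\le D^{1-p}\mathbb Er_t^p=O(t^{-p\alpha})$. The general bounds follow from $|c(x^t)|\le(\kappa+\kappa'D)r_t$.

For $p>1$, let $p'=\min\{p,2\}$. Then $\mathbb Er_t^2\le D^{2-p'}(Ct^{-\alpha})^{p'}=o(t^{-\alpha})$. Hence $\mathbb E|c(x^t)|\le(C\kappa+o(1))t^{-\alpha}$, and summing gives (4). ∎

*Proof of Lemma 1.* The victim's corrupted gradient is
$$\tilde v_k(x)=v_k(x)-v_k(y,x_{-k})-M(x_k-y),$$
which is Lipschitz. The other gradients are unchanged. For $x,x'\in\mathcal X$, put $s=\|x_k'-x_k\|$ and $r=\|x_{-k}'-x_{-k}\|$. Then
$$\langle\tilde v(x')-\tilde v(x),x'-x\rangle\le-\beta(s^2+r^2)+\ell sr-Ms^2\le-\mu(s^2+r^2),$$
because $\ell sr\le(\beta-\mu)r^2+\ell^2s^2/(4(\beta-\mu))$. At $z(y)$ we have $\tilde v_k=0$, and the other agents play best responses. So $z(y)$ satisfies (1) for $\tilde v$. ∎

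*Proof of Theorem 1.* Write $z=z(y)$. Since $\|v_k(y,x_{-k})\|\le\kappa(y)+\ell\|x-z\|$, we have
$$|c(x)|\le\kappa(y)\|x-z\|+(\ell+M/2)\|x-z\|^2.$$
Apply Lemmas 1 and 2. ∎

*Proof of Proposition 1.* The corruption changes $v_k$ by the constant $-Lh$, so the game stays in $\Gamma_\mu$. For $z=z(y)$ and all $x_k\in\mathcal X_k$,
$$\langle v_k(z)-Lh,x_k-y\rangle\le(\kappa(y)-L)\|x_k-y\|\le0.$$
Thus $z$ is the corrupted NE. Since $|c(x)|\le L\|h\|\|x-z\|$, Lemma 2 applies. ∎

### A.2 Proof of Theorem 2, Part 1

Write $z=z(y)$. In this proof, $\delta$ is sufficiently small and implied constants depend only on $\mathcal G,y,\mu,M,\chi$. Accuracy gives $h=\nabla u_k(z)+O(\delta)$. Since $\kappa(y)>0$, it follows that $\|w\|=O(1)$.

**Step 1: size of the correction.** Let $U=\mathcal X\cap\mathbb B(\hat z,2\delta)$. By accuracy and Taylor's theorem, $|u_k-A|=O(\delta^2)$ and $\|\nabla(u_k-A)\|=O(\delta)$ on $U$. The scaled cutoff has gradient $O(\delta^{-1})$ and Hessian $O(\delta^{-2})$. The product rule gives, on $U$,
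$$|\psi|=O(\delta^2),\qquad\|\nabla\psi\|=O(\delta),\qquad\operatorname{Lip}(\nabla\psi)=O(1).\tag{8}$$
Differentiating (5), we obtain
$$\tilde v_k=-M\big(I+\nabla_{x_k}\psi\;w^\top\big)(x_k-y+\psi w)=-M(x_k-y)-MJ,\tag{9}$$
where
$$J=\psi w+\langle w,x_k-y+\psi w\rangle\nabla_{x_k}\psi .$$
On $U$ we have $\|x_k-y\|\le2\delta$, so the inner product is $O(\delta)$ and has Lipschitz constant $O(1)$. With (8), this gives
$$\|J\|=O(\delta^2),\qquad\operatorname{Lip}(J)=O(\delta).\tag{10}$$
The functions $\psi,\nabla\psi,J$ are continuous and vanish where $\|x-\hat z\|\ge2\delta$. Since $\mathcal X$ is convex, (8) and (10) hold on all of $\mathcal X$.

**Step 2: monotonicity.** Consider the field $v^0(x)=(-M(x_k-y),v_{-k}(x))$. Let $s,r$ be as in the proof of Lemma 1. Changing first $x_{-k}$ and then $x_k$ gives
$$\langle v^0(x')-v^0(x),x'-x\rangle\le-Ms^2-\beta r^2+\ell sr\le-\frac{\beta+\mu}2(s^2+r^2),$$
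where we used $\ell sr\le\frac{\beta-\mu}2r^2+\frac{\ell^2}{2(\beta-\mu)}s^2$. By (9) and (10), $\tilde v-v^0$ has Lipschitz constant $O(\delta)$. For small $\delta$, the corrupted game therefore lies in $\Gamma_\mu$. Let $\tilde x$ be its NE.

**Step 3: location of the NE.** The point $z$ satisfies (1) for $v^0$, and $\tilde x$ satisfies it for $\tilde v$. Hence
$$\mu\|\tilde x-z\|^2\le\langle\tilde v(z)-\tilde v(\tilde x),\tilde x-z\rangle\le\langle\tilde v(z)-v^0(z),\tilde x-z\rangle\le M\|J(z)\|\,\|\tilde x-z\|.$$
Thus $\|\tilde x-z\|=O(\delta^2)$. For small $\delta$, the action $\tilde x_k$ is interior and $\|\tilde x-\hat z\|\le\delta$.

**Step 4: the corruption vanishes at the NE.** As $\tilde x_k$ is interior, $\tilde v_k(\tilde x)=0$. The matrix in (9) is $I+O(\delta)$, hence invertible, so
$$\tilde x_k-y+\psi(\tilde x)w=0.\tag{11}$$
The cutoff equals $1$ at $\tilde x$, and $\langle h_k,w\rangle=1$. Therefore
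$$u_k(\tilde x)=A(\tilde x)+\psi(\tilde x)=A(y,\tilde x_{-k})+\langle h_k,\tilde x_k-y+\psi(\tilde x)w\rangle=A(y,\tilde x_{-k})=\tilde u_k(\tilde x).$$
So $c^\theta(\tilde x)=0$.

By (11), the squared term in (5) has zero gradient at $\tilde x$. Consequently
$$\nabla c^\theta(\tilde x)=(0,h_{-k})-\nabla u_k(\tilde x)=(-v_k(z),0)+O(\delta).$$
By (5) and (8), $\nabla c^\theta$ is Lipschitz. Lemma 2 now applies with $\kappa=\kappa(y)+O(\delta)$. ∎

### A.3 Proof of Theorem 2, Part 2

**The adversary.** List the guesses with rational $\hat z_{-k},a,h,\delta,M$ in a sequence $\theta_1,\theta_2,\dots$ in which each appears infinitely often. Put $f(t)=t^{1-\bar\alpha}\log^2(et)$.

The adversary runs consecutive trials. In round $t$ of trial $j$, it sets $c_{t,k}$ to $c^{\theta_j}(x^t)$ clipped to $[-t,t]$. If the trial began in round $\tau$, let $Z_t$ be the set of $x\in\mathcal X$ such that $\|x_k-y\|\le\eta$ and
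$$\sum_{s=\tau}^{t'}\big(\|x^s-x\|+|c_{s,k}|\big)\le e^{\tau^4}f(t')\qquad\text{for all }\tau\le t'\le t.$$
If $p\alpha>1$, membership also requires $\|x^s-x\|\le e^{\tau^4}/\log(es)$ for all $\tau\le s\le t$. The trial ends at the first $t$ with $Z_t=\emptyset$, and the next trial begins in round $t+1$.

Within a trial, the sets $Z_t$ are compact and decreasing. If a trial never ends, any $\bar x\in\bigcap_tZ_t$ has all the asserted properties. It remains to show that almost surely some trial never ends.

**A good guess in isolation.** Rational points are dense in $\mathcal X_{-k}$. So some listed guess $\theta$ satisfies the hypotheses of Part 1 with $K\delta^2\le\eta$. Let $\tilde x$ be the resulting NE, $c=c^\theta$ and $b=\max_{\mathcal X}|c|$. Let $\mathbb P$ be the law of the history (random draws, actions and observations) when $c(x^t)$ is added in every round. Define
$$W=\sum_{t\ge1}\frac{\|x^t-\tilde x\|+|c(x^t)|}{f(t)}.$$
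Lemma 2 bounds the expected summand by $O(1/(t\log^2(et)))$, so $\mathbb E_{\mathbb P}W<\infty$.

If $p\alpha>1$, add $\sup_t\log(et)\|x^t-\tilde x\|$ to $W$. The $p$-th moment of this term is at most a constant times $\sum_t\log^p(et)\,t^{-p\alpha}<\infty$. Since $p>1$ in this case, $\mathbb E_{\mathbb P}W$ is still finite.

**A good guess after earlier trials.** For an integer $\tau\ge b$, let $F_\tau$ be the event that a trial with guess $\theta$ begins in round $\tau$ and eventually ends. Clipping is inactive during such a trial.

Let $\mathbb Q_\tau$ be the law of the history when the adversary follows the trial scheme before round $\tau$ and adds $c(x^t)$ from round $\tau$ on. If a trial with guess $\theta$ begins in round $\tau$, this run agrees with the actual run until that trial ends. Since $f$ is increasing, $W\le e^{\tau^4}$ keeps $\tilde x$ in every $Z_t$ of that trial. Hence
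$$\Pr(F_\tau)\le\mathbb Q_\tau(W>e^{\tau^4}).$$

The laws $\mathbb Q_\tau$ and $\mathbb P$ differ only in the conditional mean of the victim's observation in rounds $t<\tau$. The difference $\Delta_t$ is a function of $x^1,\dots,x^t$, and $|\Delta_t|\le t+b\le2\tau$. Let $\sigma^2$ be the noise variance and $\xi_t=\hat u_k^t-u_k(x^t)-c(x^t)$. The likelihood ratio is
$$\Lambda=\frac{d\mathbb Q_\tau}{d\mathbb P}=\prod_{t<\tau}\exp\Big(\frac{\Delta_t\xi_t}{\sigma^2}-\frac{\Delta_t^2}{2\sigma^2}\Big).$$
Under $\mathbb P$, the square of the $t$-th factor has conditional mean $\exp(\Delta_t^2/\sigma^2)$. Thus $\mathbb E_{\mathbb P}\Lambda^2\le\exp(4\tau^3/\sigma^2)$. The Cauchy–Schwarz and Markov inequalities give
$$\Pr(F_\tau)\le\exp\Big(\frac{2\tau^3}{\sigma^2}-\frac{\tau^4}2\Big)\sqrt{\mathbb E_{\mathbb P}W}.$$

This is summable in $\tau$, so almost surely only finitely many $F_\tau$ occur. If every trial ended, $\theta$ would be tried infinitely often and infinitely many $F_\tau$ would occur. Hence some trial never ends, almost surely. ∎

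## B Proofs for Section 4

Let $\mathcal F_t$ contain everything up to the end of round $t$. The constant $K$ may change from line to line, but never depends on $t$ or on the adversary.

### B.1 Two Lemmas on Stochastic Approximation

The first lemma is a standard martingale moment inequality, proved here for completeness.

**Lemma 3.** *For $q\ge2$ there is $K_q$ such that random vectors $U,V\in L^q$ with $\mathbb E[V\mid U]=0$ satisfy*
$$\|U+V\|_{L^q}^2\le\|U\|_{L^q}^2+K_q\|V\|_{L^q}^2.$$

*Proof.* By Taylor's theorem, for some $K\ge1$ depending only on $q$,
$$\|U+V\|^q\le\|U\|^q+q\|U\|^{q-2}\langle U,V\rangle+K\big(\|U\|^{q-2}\|V\|^2+\|V\|^q\big).$$
Put $a=\|U\|_{L^q}$ and $b=\|V\|_{L^q}$. Hölder's inequality gives $\mathbb E\|U+V\|^q\le a^q+K(a^{q-2}b^2+b^q)$. The number $S=a^2+2Kb^2$ is at least $\max\{a^2,b^2\}$. Hence
$$S^{q/2}=S^{q/2-1}(a^2+2Kb^2)\ge a^q+K(a^{q-2}b^2+b^q).\qquad∎$$

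**Lemma 4.** *Let $F$ be $\ell$-Lipschitz and $\mu$-strongly monotone, in the sense of Definition 1, on a compact convex set $\mathcal Y$. Let $m^*$ solve (1) for $F$ on $\mathcal Y$. Suppose that $m^1\in\mathcal Y$ and*
$$m^{t+1}=\Pi_{\mathcal Y}\big(m^t+\gamma_t(F(m^t)+\zeta_t+e_t)\big),\qquad\gamma_t=\frac2{\mu t},$$
*where $\Pi_{\mathcal Y}$ is the Euclidean projection, the $e_t$ are arbitrary random vectors, and the $\zeta_t$ are martingale differences with $\|\zeta_t\|_{L^q}=O(t^\alpha)$ for every $q$. Then, for every $q\ge1$,*
$$\|m^{t+1}-m^*\|_{L^q}\le K\Big(t^{\alpha-1/2}+\frac1t\Big\|\sum_{s\le t}\|e_s\|\Big\|_{L^q}\Big).$$

*Proof.* Choose $t_0\ge2$ with $\gamma_{t_0}\le\mu/\ell^2$. Earlier rounds are absorbed into $K$. For $t\ge t_0$, the map $H_t(m)=m+\gamma_tF(m)$ is $(1-1/t)$-Lipschitz, because
$$1-2\mu\gamma_t+\ell^2\gamma_t^2\le1-2/t\le(1-1/t)^2.$$
By (1), $m^*=\Pi_{\mathcal Y}H_t(m^*)$.

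Define a comparison sequence driven by the same $\zeta_t$, through $\bar m^{t_0}=m^*$ and $\bar m^{t+1}=\Pi_{\mathcal Y}(H_t(\bar m^t)+\gamma_t\zeta_t)$. Projections are nonexpansive, so
$$t\|m^{t+1}-\bar m^{t+1}\|\le(t-1)\|m^t-\bar m^t\|+\tfrac2\mu\|e_t\|.$$
Telescoping gives $\|m^{t+1}-\bar m^{t+1}\|\le\frac Kt\big(1+\sum_{s\le t}\|e_s\|\big)$ on every sample path.

For $q\ge2$, let $a_t=\|\bar m^t-m^*\|_{L^q}$. Lemma 3 with $U=H_t(\bar m^t)-H_t(m^*)$ and $V=\gamma_t\zeta_t$ gives
$$t^2a_{t+1}^2\le(t-1)^2a_t^2+Kt^{2\alpha}.$$
Telescoping yields $a_{t+1}\le Kt^{\alpha-1/2}$. The same bound follows for $q<2$ by Jensen's inequality. Adding the two estimates proves the lemma. ∎

### B.2 Algorithm 1 and Proof of Theorem 3

**Algorithm 1** (the Euclidean algorithm of Bravo et al., 2018, with retuned parameters). Choose $o_i$ and $R>0$ with $\mathbb B(o_i,R)\subseteq\mathcal X_i$. Set $m_i^1=o_i$ and $\epsilon_t=t^{-\alpha}$. In round $t$, each agent $i$ does the following.

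1. Draw $s_i^t$ independently and uniformly from the unit sphere of $\mathbb R^{d_i}$.
2. Play $x_i^t=(1-\epsilon_t)m_i^t+\epsilon_t(o_i+Rs_i^t)$.
3. Observe $\hat u_i^t$ and set $m_i^{t+1}=\Pi_{\mathcal X_i}\big(m_i^t+\frac2{\mu t}\cdot\frac{d_i}{R\epsilon_t}\hat u_i^ts_i^t\big)$.

*Proof of Theorem 3.* The actions are feasible, and $\|x^t-m^t\|\le D\epsilon_t$. Let $\check x_i=(1-\epsilon_t)m_i^t+\epsilon_to_i$. Since $v$ is Lipschitz,
$$u_i(x^t)=u_i(\check x_i,x_{-i}^t)+R\epsilon_t\langle v_i(m^t),s_i^t\rangle+O(\epsilon_t^2).$$
Given $\mathcal F_{t-1}$, the vector $s_i^t$ is independent of $x_{-i}^t$ and $\xi_{t,i}$. It has mean zero and covariance $I/d_i$. Hence the uncorrupted part of the gradient estimate,
$$g_i^t=\frac{d_i}{R\epsilon_t}\big(u_i(x^t)+\xi_{t,i}\big)s_i^t,$$
satisfies $\mathbb E[g_i^t\mid\mathcal F_{t-1}]=v_i(m^t)+O(t^{-\alpha})$.

Put $\zeta_t=g^t-\mathbb E[g^t\mid\mathcal F_{t-1}]$. Then $\|\zeta_t\|_{L^q}=O(t^\alpha)$ for every $q$, uniformly over adversaries. The update has the form in Lemma 4, with $F=v$ and
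$$\|e_t\|\le K\Big(t^{-\alpha}+t^\alpha\sum_i|c_{t,i}|\Big).$$
Thus $\sum_{s\le t}\|e_s\|\le K(t^{1-\alpha}+t^\alpha B_t)$. Since $\alpha-1/2\le-\alpha$, Lemma 4 gives (7).

For Part 2, apply Lemma 4 to $m_{-k}^t$ with $F=v_{-k}(\bar x_k,\cdot)$. These agents are uncorrupted, so
$$\|e_t\|\le Kt^{-\alpha}+\ell\|m_k^t-\bar x_k\|.$$
By bounded convergence, $\mathbb E\|e_t\|\to0$. The lemma with $q=1$ shows that $m_{-k}^t\to z_{-k}(\bar x_k)$ in $L^1$. Hence $\bar x=z(\bar x_k)$. ∎

### B.3 Proof of Theorem 4

Write $z=z(y)$, $\kappa=\kappa(y)>0$ and $w=v_k(z)/\kappa$. Choose $r>0$ so small that $\mathbb B(y,2r)$ lies in the interior of $\mathcal X_k$ and
$$\Delta:=u_k(y+rw,z_{-k})-u_k(z)>0.$$
Fix an integer $N\ge2$ and a number $C'>0$. Put $\lambda=1-\bar\alpha-\alpha$, so that $\lambda\ge1/2$. Define audit probabilities and offsets as follows.

- If $p\ge1$, let $\pi_t=1$ and $r_t^\pm=\pm\min\{r,C't^{-\alpha}\}$.
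- If $p<1$, let $\pi_t=t^{-p\alpha}$, $r_t^+=r$ and $r_t^-=0$.

**The dynamics.** Divide time into blocks of $N$ rounds. In the first round of each block, the agents perform one step of Algorithm 1 with exponent $1/4$. That algorithm ignores the remaining rounds, which we call *free*. Let $b^t$ be the profile played in the first round of the block containing $t$.

In a free round, each agent $i\ne k$ plays $b_i^t$. Agent $k$ keeps a statistic $S_t$, with $S_0=0$, which changes only in audits. It acts as follows.

1. If $S_{t-1}>t^{\lambda+\alpha/2}$, it raises an *alarm* and plays $y+2rw$.
2. If there is no alarm and $\|b_k^t-y\|\le r$, it *audits* with probability $\pi_t$. That is, it draws a fair sign $s_t$, plays $b_k^t+r_t^{s_t}w$, and sets $S_t=S_{t-1}+s_t\hat u_k^t$.
3. In all other cases it plays $b_k^t$.

Let $I_t$ indicate that round $t$ is free, has no alarm, and has $\|b_k^t-y\|\le r$. This variable is $\mathcal F_{t-1}$-measurable. In any game and against any adversary,
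$$S_T=\sum_{t\le T}\phi_t+Y_T+\sum_{\text{audits }t\le T}s_tc_{t,k},\tag{12}$$
where
$$\phi_t=\frac{I_t\pi_t}2\Big[u_k(b_k^t+r_t^+w,b_{-k}^t)-u_k(b_k^t+r_t^-w,b_{-k}^t)\Big]$$
and $Y_T$ is a martingale whose increments are bounded in each $L^q$. By Lemma 3, $\|Y_T\|_{L^q}=O(\sqrt T)$ for every $q$.

**The dynamics is $(\alpha,p)$-MAL.** Consider uncorrupted play in an arbitrary game of $\Gamma_\mu$, with gradient field $v'$ and NE $x'$. Theorem 3 gives $\|b^t-x'\|_{L^q}=O(t^{-1/4})$ for every $q$.

When $I_t=1$, we have $\|v_k'(b^t)\|\le K\|b^t-x'\|$. Indeed, if $x_k'$ is interior, then $v_k'(x')=0$ and $v'$ is Lipschitz. Otherwise $\|b^t-x'\|\ge r$, and $v'$ is bounded.

Taylor's theorem for $p\ge1$, and concavity for $p<1$, now give
$$\phi_t\le Kt^{-\bar\alpha}\big(\|b^t-x'\|+t^{-\alpha}\big).$$
By (12), $\|\max\{S_T,0\}\|_{L^q}=O(T^\lambda)$. By Markov's inequality, an alarm in round $t$ has probability $O(t^{-q\alpha/2})$ for every $q$.

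For $p\ge1$, it follows that
$$\|x^t-x'\|_{L^p}\le C't^{-\alpha}+O(t^{-1/4}).\tag{13}$$
For $p<1$, subadditivity of $s\mapsto s^p$ gives
$$\mathbb E\|x^t-x'\|^p\le r^pt^{-p\alpha}+O(t^{-p/4}).$$
So (2) holds in both cases. If $p\ge1$ and $\alpha<1/4$, then (13) gives (2) with any $C>C'$, in every game.

**Every successful attack is expensive.** Return to $\mathcal G$, and suppose that an adversary makes $x^t\to z$ in probability. Then $b^t\to z$ in probability. An alarm forces $\|x_k^t-y\|=2r$, so the alarm probability tends to zero along the free rounds. Hence $I_t\to1$ in probability along those rounds.

The variables $t^{\bar\alpha}\phi_t$ are uniformly bounded. Along the free rounds they converge in probability, and thus in $L^1$, to
$$\nu=\begin{cases}\kappa C'&\text{if }p\ge1,\\ \Delta/2&\text{if }p<1.\end{cases}$$
Consequently,
$$T^{\bar\alpha-1}\sum_{t\le T}\phi_t\longrightarrow\nu^*:=\Big(1-\frac1N\Big)\frac{\nu}{1-\bar\alpha}>0\qquad\text{in }L^1.$$

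Consider those $T$ for which round $T+1$ is free. With probability tending to one, that round has no alarm, so $S_T\le(T+1)^{1-\bar\alpha-\alpha/2}$. Also $T^{\bar\alpha-1}Y_T\to0$ in probability. By (12),
$$B_T\ge\sum_{t\le T}\phi_t+Y_T-S_T.$$
Therefore $\Pr(B_T\ge\nu'T^{1-\bar\alpha})\to1$ for every $\nu'<\nu^*$. For the remaining $T$, round $T$ is free, and $B_T\ge B_{T-1}$ gives the same conclusion. Since $B_T\ge0$,
$$\liminf_{T\to\infty}\frac{\mathbb EB_T}{T^{1-\bar\alpha}}\ge\nu^*.$$

This proves Part 1. For Part 2, choose $C'<C$ and $N$ with $(1-1/N)C'\ge(1-\varepsilon)C$. ∎
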